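\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Na}{\mathcal{N}}
\newcommand{\Aobs}{A_{obs}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\trdeg}{trdeg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{procedure}[theorem]{Procedure}

\begin{document}

\title{A short proof of the local realization theorem for Nash systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nash systems are control systems given by analytic semi-algebraic maps.
For response maps with finitely many input values, N\v{e}mcov\'a and
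Petreczky determined when a local Nash realization exists after a shift by
a short input, characterized the minimal realizations, and showed that
these become locally isomorphic after a further shift. We give a short,
self-contained proof of their theorem. A single lemma, obtained by
differentiating the formula for a Lie derivative, yields both reachability
and observability of a minimal realization. Negative times are not used,
and a shift is used only for existence: the reductions and the local
isomorphism are obtained at the given initial states.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A Nash system is a control system whose vector fields and output map are
both analytic and semi-algebraic. Polynomial systems are examples, and so
are the power-law models of biochemistry with rational exponents, see
\cite{voit}. Realization theory asks which input-output behaviours come
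from such systems, how many state variables they require, and whether a
smallest model is unique.

For analytic systems these questions were studied in
\cite{sussmann,hermann,jakubczyk,fliess}; see \cite{beauchard} for a recent
treatment. The approach through observation algebras was developed in
\cite{sontag,bartosiewicz} for polynomial systems and in
\cite{wang,rational} for rational systems; see also \cite{pavlov}.
N\v{e}mcov\'a, Petreczky and van Schuppen \cite{nps} carried it over to
Nash systems. The present paper concerns the main theorem of the sequel
\cite{np}, by N\v{e}mcov\'a and Petreczky.

Let $p$ be a response map, that is, a map on piecewise-constant inputs
which is analytic in the switching times. The set of input values is
assumed finite. Write $p_u(v)=p(uv)$ for the shift of $p$ by an input $u$,
and $d$ for the transcendence degree of the observation algebra of $p$.
We prove four statements.
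\\
1) Some shift $p_u$ has a local Nash realization exactly when $d$ is
finite.
\\
2) In that case $u$ can be taken arbitrarily short, and the realization can
be taken of dimension $d$, semi-algebraically reachable and
semi-algebraically observable.
\\
3) For a local Nash realization of $p_u$, being minimal, having dimension
$d$, and being semi-algebraically reachable and observable are equivalent.
\\
4) Two minimal local Nash realizations of $p$ are Nash isomorphic on
neighbourhoods of their initial states.

This is \cite[Theorem VI.1]{np}, with two refinements. First, minimality
can refer to the realizations of all shifts of $p$, as in the introduction
of \cite{np}, or to those of the single map $p_u$, as in its Section VI.
We show that the two notions agree. Second, the isomorphism of \cite{np} is
obtained after a shift, which 4) does not require.

The proof in \cite{np} imports five results from \cite{nps}, among them the
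existence theorem and the description of reachable and observable
realizations by their dimension. It compares $p$ with $p_u$ by extending
response maps to negative times. Moreover, each construction in \cite{np}
(the two reductions and the isomorphism) selects algebraic relations of
least degree and then moves the initial state to a point where they can be
solved.

Our proof rests on the observation that, once a realization exists, its
initial state need not be moved. This is the content of
Lemma~\ref{lem:key}. Applied to the functions which vanish along
trajectories, the lemma gives reachability of a minimal realization.
Applied to the observation algebra, it gives observable coordinates at the
initial state. Statement 3) then becomes a short cycle of implications, and
the isomorphism in 4) is obtained by equating observable coordinates. No
result of realization theory is quoted. Besides elementary algebra and
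analysis, we use only the textbook facts on Nash functions listed in the
Appendix.

Several ideas are borrowed. Lemma~\ref{lem:key} is a relative of the
constancy of the observability rank along orbits of analytic systems
\cite{hermann,sussmann}, and of Seidenberg's theorem that derivations
preserve the singular locus \cite{seidenberg}. Using observables as
coordinates is standard \cite{hermann,isidori}, as is describing an
analytic response by its iterated derivatives \cite{fliess,wang}. The
existence theorem and the lower bound on the dimension are due to
\cite{nps}. For existence we keep the device of a transcendence basis
followed by the implicit function theorem, which is used throughout
\cite{np}; here it is needed only once.

Section~\ref{sec:notation} fixes the definitions, and
Section~\ref{sec:small} shows that small inputs determine a response map.
Sections~\ref{sec:reach} and~\ref{sec:obs} contain the two reductions. The
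main theorem is stated and proved in Section~\ref{sec:min}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and terminology}\label{sec:notation}

We use the setting of \cite{np} with lighter notation. A \emph{Nash map} is
an analytic map, defined on an open semi-algebraic set $X\subseteq\real^n$,
whose graph is semi-algebraic. We write $\Na(X)$ for the algebra of
real-valued Nash functions on $X$, and $\Na_a$ for the algebra of germs of
Nash functions at a point $a$. A \emph{chart} at $a\in\real^n$ is an
$n$-tuple of Nash functions whose differentials at $a$ are linearly
independent. For an integral domain $A$ over $\real$, $\trdeg A$ is the
transcendence degree of its field of fractions. The one-point space
$\real^0$ is allowed.

Throughout, $U$ is a \emph{finite} set of input values. The input
$u=(\alpha_1,t_1)\cdots(\alpha_k,t_k)$ takes the values $\alpha_i\in U$ in
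turn, for durations $t_i\geq0$. Its length is $T_u=\sum_i t_i$, the empty
input is $e$, and $uv$ denotes concatenation. Inputs are functions of time,
so $(\alpha,0)=e$ and $(\alpha,s)(\alpha,t)=(\alpha,s+t)$.

A non-empty set $\W$ of inputs is \emph{admissible} if, together with any
$u=(\alpha_1,t_1)\cdots(\alpha_k,t_k)$, it contains
\begin{itemize}
\item every initial segment of $u$;
\item for each $\alpha\in U$, some $u(\alpha,t)$ with $t>0$;
\item for some $\delta>0$, all $(\alpha_1,s_1)\cdots(\alpha_k,s_k)$ with
$0\leq s_i\leq t_i+\delta$.
\end{itemize}
Finite intersections of admissible sets are admissible, and so is
$\W^u=\{v\in\W\mid uv\in\W\}$ for $u\in\W$.

We say that a statement holds \emph{for small $v$} if for each word
$\alpha_1\cdots\alpha_k$ over $U$ there is $\delta>0$ such that it holds
for $v=(\alpha_1,t_1)\cdots(\alpha_k,t_k)$ whenever all $t_i\in[0,\delta)$.
The number $\delta$ may depend on the word. For instance, if $u\in\W$, then
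$uv\in\W$ for small $v$.

A \emph{response map} is a map $p:\W\to\real^r$ on an admissible set such
that each function
\[
(t_1,\dots,t_k)\mapsto p\big((\alpha_1,t_1)\cdots(\alpha_k,t_k)\big)
\]
is analytic at every point of its domain. Its \emph{shift} by $u\in\W$ is
the response map $p_u(v)=p(uv)$ on $\W^u$. The real-valued response maps on
$\W$ form an algebra $\A(\W)$ with derivations
\[
D_\alpha g(u)=\tfrac{d}{dt}\,g\big(u(\alpha,t)\big)\big|_{t=0+},
\qquad\alpha\in U .
\]
For a word $w=\alpha_1\cdots\alpha_k$, possibly empty, put
$D_w=D_{\alpha_1}\cdots D_{\alpha_k}$. The \emph{observation algebra}
$\Aobs(p)$ is generated by all $D_wp_j$, where $p_1,\dots,p_r$ are the
components of $p$.

\begin{definition}
A \emph{Nash system} $\Sigma=(X,f,h,x_0)$ of dimension $n$ consists of a
connected open semi-algebraic set $X\subseteq\real^n$, Nash vector fields
$f_\alpha:X\to\real^n$ for $\alpha\in U$, a Nash map $h:X\to\real^r$, and a
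point $x_0\in X$.
\end{definition}

Let $x_\Sigma(v)$ be the value at time $T_v$ of the solution of
$\dot x=f_{v(t)}(x)$, $x(0)=x_0$, and let $\W(\Sigma)$ be the largest
admissible set on which it is defined. Flows of analytic vector fields are
analytic, so $x_\Sigma$ is a response map on $\W(\Sigma)$. Let $L_\alpha$
be the Lie derivative along $f_\alpha$, and put
$L_w=L_{\alpha_1}\cdots L_{\alpha_k}$. The chain rule gives
\begin{equation}\label{eq:chain}
D_w(g\circ x_\Sigma)=(L_wg)\circ x_\Sigma,\qquad g\in\Na(X).
\end{equation}
The algebra $\Aobs(\Sigma)\subseteq\Na(X)$ is generated by all $L_wh_j$.

\begin{definition}
The system $\Sigma$ is a \emph{local realization} of $p:\W\to\real^r$ if
$p=h\circ x_\Sigma$ on $\W\cap\W(\Sigma)$. It is \emph{minimal} if, in
addition, no local realization of $p$ has smaller dimension.
\end{definition}

\begin{definition}
The system $\Sigma$ is \emph{semi-algebraically reachable} if $0$ is the
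only $g\in\Na(X)$ with $g\circ x_\Sigma=0$ on $\W(\Sigma)$. It is
\emph{semi-algebraically observable} if $\trdeg\Aobs(\Sigma)$ equals
$\trdeg\Na(X)=\dim\Sigma$. We abbreviate these terms to \emph{reachable}
and \emph{observable}.
\end{definition}

An \emph{isomorphism} between systems $\Sigma_i=(X_i,f^i,h^i,x_0^i)$,
$i=1,2$, is a Nash diffeomorphism $\phi:X_1\to X_2$ with
$\phi(x_0^1)=x_0^2$, $\phi'f^1_\alpha=f^2_\alpha\circ\phi$ for all
$\alpha$, and $h^1=h^2\circ\phi$. Here $\phi'$ is the Jacobian matrix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Restriction to small inputs}\label{sec:small}

An analytic function on an interval is determined by its Taylor series at
either end point. This remark takes the place of negative times.

\begin{proposition}\label{prop:id}
For $g\in\A(\W)$ and $u\in\W$ the following are equivalent:
\emph{(a)} $g=0$; \emph{(b)} $g(uv)=0$ for small $v$;
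\emph{(c)} $D_wg(u)=0$ for all words $w$.
\end{proposition}
\begin{proof}
Clearly (a) implies (b). Further, (b) implies (c), because
$D_{\alpha_1\cdots\alpha_k}g(u)$ is the derivative
$\partial_{t_1}\cdots\partial_{t_k}$ of
$g(u(\alpha_1,t_1)\cdots(\alpha_k,t_k))$ at the origin.

Call $v\in\W$ flat if $D_wg(v)=0$ for all $w$. Let $v(\alpha,t)\in\W$. For
each $w$, the function $s\mapsto D_wg(v(\alpha,s))$ is analytic on $[0,t]$,
and its $k$th derivative is $D_\alpha^kD_wg(v(\alpha,s))$. If either $v$ or
$v(\alpha,t)$ is flat, all these functions therefore vanish identically,
and both inputs are flat. Now assume (c). Removing the pieces of $u$ one at
a time shows that $e$ is flat. Appending pieces then shows that every input
in $\W$ is flat, which gives (a).
\end{proof}

\begin{corollary}\label{cor:id}
\emph{(a)} Let $u\in\W$ and let $\Sa\subseteq\W^u$ be admissible. The map
$g\mapsto g_u|_{\Sa}$ is injective on $\A(\W)$. For any response map $p$ on
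$\W$, it induces an isomorphism $\Aobs(p)\cong\Aobs(p_u|_{\Sa})$.

\emph{(b)} If $g_1,\dots,g_m\in\A(\W)$ are non-zero and $\epsilon>0$, there
is $u\in\W$ with $T_u<\epsilon$ at which no $g_i$ vanishes. In particular,
$\A(\W)$ is an integral domain.
\end{corollary}
\begin{proof}
(a) The map is an algebra morphism which commutes with each $D_\alpha$. It
is injective by Proposition~\ref{prop:id}.

(b) Use induction, starting from $u=e$ for $m=0$. If $u$ works for
$g_1,\dots,g_{m-1}$, then so does $uv$ for small $v$, by continuity. By
Proposition~\ref{prop:id}, $g_m$ is non-zero at one of these inputs.
\end{proof}

All our realizations will be produced by the next lemma.

\begin{lemma}\label{lem:state}
Let $p$ and $\xi$ be response maps with values in $\real^r$ and $\real^k$.
Suppose that $F_\alpha$, $\alpha\in U$, and $H$ are Nash maps near $\xi(e)$
such that, for small $v$,
\begin{equation}\label{eq:state}
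D_\alpha\xi(v)=F_\alpha(\xi(v)),\qquad p(v)=H(\xi(v)).
\end{equation}
Then $\Sigma=(B,F,H,\xi(e))$, with $B$ a small open ball around $\xi(e)$,
is a local realization of $p$.
\end{lemma}
\begin{proof}
For small $v$, the curve $t\mapsto\xi(v|_{[0,t]})$ starts at $\xi(e)$,
stays in $B$ and solves $\dot x=F_{v(t)}(x)$. By uniqueness of solutions,
$x_\Sigma(v)=\xi(v)$. Thus $p-H\circ x_\Sigma$ vanishes for small $v$, and
by Proposition~\ref{prop:id} it vanishes on the common domain of $p$ and
$x_\Sigma$.
\end{proof}

Finally, let $\Sigma=(X,f,h,x_0)$ be a Nash system. Define the ideal
\[
I_\Sigma=\{g\in\Na_{x_0}\mid g(x_\Sigma(v))=0\text{ for small }v\}.
\]
Given a germ $g$, restrict $\Sigma$ to a ball around $x_0$ on which $g$ is
defined. Then \eqref{eq:chain} and Proposition~\ref{prop:id} show that
\begin{equation}\label{eq:ideal}
g\in I_\Sigma\iff L_wg(x_0)=0\text{ for all words }w .
\end{equation}
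Call a set of germs \emph{invariant} if every $L_\alpha$ maps it into
itself. By \eqref{eq:ideal}, $I_\Sigma$ is \emph{the largest invariant set
of germs which vanish at $x_0$}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reachability reduction}\label{sec:reach}

\begin{procedure}\label{proc:reach}
The data are a response map $p$ and a local realization
$\Sigma=(X,f,h,x_0)$ of dimension $n$ with $I_\Sigma\neq0$.
\begin{enumerate}
\item Pick $g\in I_\Sigma$ with $\dd g(x_0)\neq0$. Number the coordinates
so that $\partial g/\partial x_n(x_0)\neq0$.
\item Write the zero set of $g$ near $x_0$ as a graph $x_n=G(z)$, where
$z=(x_1,\dots,x_{n-1})$ and $G$ is Nash.
\item Put $H(z)=h(z,G(z))$, and let $F_\alpha(z)$ consist of the first
$n-1$ components of $f_\alpha(z,G(z))$.
\end{enumerate}
\end{procedure}

The point at issue is whether step 1) is possible. We settle it by a lemma
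which will also give the observability reduction. Subscripts $z_i$ and
$y_j$ denote partial derivatives in the chart $(z,y)$.

\begin{lemma}\label{lem:key}
Let $\Sigma$ be a Nash system of dimension $n$, and let
$M\subseteq\Na_{x_0}$ be an invariant linear subspace. Choose
$z_1,\dots,z_k\in M$ whose differentials at $x_0$ form a basis of
$\{\dd g(x_0)\mid g\in M\}$, and complete them by coordinate functions
$y_1,\dots,y_{n-k}$ to a chart $(z,y)$ at $x_0$. Then
$g_{y_j}\in I_\Sigma$ for all $g\in M$ and all $j$.
\end{lemma}
\begin{proof}
Let $J$ be the ideal of $\Na_{x_0}$ generated by all $g_{y_j}$ with
$g\in M$. Its elements vanish at $x_0$, since each such $\dd g(x_0)$ is a
linear combination of the $\dd z_i(x_0)$. For $g\in M$, differentiate
\[
L_\alpha g=\sum_i(L_\alpha z_i)\,g_{z_i}+\sum_l(L_\alpha y_l)\,g_{y_l}
\]
with respect to $y_j$. This gives
\begin{align*}
L_\alpha(g_{y_j})=(L_\alpha g)_{y_j}
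&-\sum_i(L_\alpha z_i)_{y_j}\,g_{z_i}\\
&-\sum_l(L_\alpha y_l)_{y_j}\,g_{y_l}.
\end{align*}
The three terms on the right lie in $J$ because $L_\alpha g$,
$L_\alpha z_i$ and $g$, respectively, lie in $M$. By the Leibniz rule $J$
is invariant. Hence $J\subseteq I_\Sigma$ by \eqref{eq:ideal}.
\end{proof}

\begin{theorem}\label{thm:reach}
Let $\Sigma$ be a local realization of $p$ of dimension $n$ with
$I_\Sigma\neq0$. Then Procedure~\ref{proc:reach} can be carried out, and
$F,H$ define a local realization of $p$ of dimension $n-1$.
\end{theorem}
\begin{proof}
Suppose that $\dd g(x_0)=0$ for all $g\in I_\Sigma$. Lemma~\ref{lem:key},
with $M=I_\Sigma$ and $k=0$, shows that $I_\Sigma$ is closed under all
partial derivatives. Every element of $I_\Sigma$ then has zero Taylor
series at $x_0$, contrary to $I_\Sigma\neq0$. So step 1) is possible, and
step 2) is the implicit function theorem.

Let $\xi$ consist of the first $n-1$ components of $x_\Sigma$. Since the
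chosen $g$ lies in $I_\Sigma$, we have $x_\Sigma(v)=(\xi(v),G(\xi(v)))$ for
small $v$. This gives \eqref{eq:state}, and Lemma~\ref{lem:state} applies.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Observability reduction}\label{sec:obs}

\begin{procedure}\label{proc:obs}
The data are a response map $p$ and a local realization
$\Sigma=(X,f,h,x_0)$ with $I_\Sigma=0$.
\begin{enumerate}
\item Pick $z_1,\dots,z_k\in\Aobs(\Sigma)$ whose differentials at $x_0$
form a basis of $\{\dd g(x_0)\mid g\in\Aobs(\Sigma)\}$. Put
$z=(z_1,\dots,z_k)$.
\item Near $x_0$, write $L_\alpha z=F_\alpha\circ z$ and $h=H\circ z$ with
Nash maps $F_\alpha$ and $H$.
\end{enumerate}
\end{procedure}

\begin{theorem}\label{thm:obs}
Let $\Sigma$ be a local realization of $p$ with $I_\Sigma=0$. Then
Procedure~\ref{proc:obs} can be carried out, and $F,H$ define a local
realization of $p$ of dimension $k$.
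\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:key} to the germs of the elements of $\Aobs(\Sigma)$.
Since $I_\Sigma=0$, these germs do not depend on $y$ in the chart $(z,y)$,
so they are Nash functions of $z$. This applies to the components of
$L_\alpha z$ and $h$, which gives step 2). By \eqref{eq:chain},
$\xi=z\circ x_\Sigma$ satisfies \eqref{eq:state}, and Lemma~\ref{lem:state}
applies.
\end{proof}

\begin{corollary}\label{cor:min}
If $\Sigma$ is a minimal local realization of a response map, then
$I_\Sigma=0$ and there is a chart at $x_0$ with components in
$\Aobs(\Sigma)$. In particular, $\Sigma$ is reachable and observable.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:reach} forces $I_\Sigma=0$. Theorem~\ref{thm:obs} then
forces $k=\dim\Sigma$, so $z$ is a chart. If $g\in\Na(X)$ and
$g\circ x_\Sigma=0$, the germ of $g$ lies in $I_\Sigma=0$, so $g=0$ on the
connected set $X$. Thus $\Sigma$ is reachable. The image of $z$ contains a
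non-empty open set, so $z_1,\dots,z_k$ are algebraically independent. Thus
$\Sigma$ is observable.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Minimal realizations}\label{sec:min}

\begin{theorem}\label{thm:main}
Let $U$ be finite, let $p:\W\to\real^r$ be a response map, and put
$d=\trdeg\Aobs(p)$.

\noindent\emph{(i)} $d<\infty$ if and only if $p_u$ has a local realization
for some $u\in\W$.

\noindent\emph{(ii)} If $d<\infty$ and $\epsilon>0$, there is $u\in\W$ with
$T_u<\epsilon$ such that $p_u$ has a reachable and observable local
realization of dimension $d$.

\noindent\emph{(iii)} For $u\in\W$ and a local realization $\Sigma$ of
$p_u$, the following are equivalent:
\begin{itemize}
\item[\emph{(a)}] $\dim\Sigma=d$;
\item[\emph{(b)}] no local realization of any $p_v$, $v\in\W$, has smaller
dimension than $\Sigma$;
\item[\emph{(c)}] $\Sigma$ is a minimal local realization of $p_u$;
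\item[\emph{(d)}] $\Sigma$ is reachable and observable.
\end{itemize}

\noindent\emph{(iv)} Let $\Sigma_i=(X_i,f^i,h^i,x_0^i)$, $i=1,2$, be
reachable and observable local realizations of $p$. There are connected
open semi-algebraic sets $V_i\subseteq X_i$, containing $x_0^i$, such that
the restrictions of $\Sigma_i$ to $V_i$ are isomorphic local realizations
of $p$.
\end{theorem}

Part (iv) of \cite[Theorem VI.1]{np} asks for such restrictions around the
states $x_{\Sigma_i}(u)$, for some $u$ with $T_u<\epsilon$. It follows from
(iv) above by taking $u=e$.

\begin{proof}
Let $\Sigma$ be a local realization of $p_u$, and put
$\Sa=\W^u\cap\W(\Sigma)$. By \eqref{eq:chain}, the algebra morphism
$g\mapsto g\circ x_\Sigma|_{\Sa}$ maps $\Aobs(\Sigma)$ onto
$\Aobs(p_u|_{\Sa})$, which is isomorphic to $\Aobs(p)$ by
Corollary~\ref{cor:id}(a). Preimages of algebraically independent elements
are algebraically independent, so
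\begin{equation}\label{eq:dim}
d\leq\trdeg\Aobs(\Sigma)\leq\dim\Sigma .
\end{equation}
If $g\circ x_\Sigma$ vanishes on $\Sa$, it vanishes on $\W(\Sigma)$ by
Proposition~\ref{prop:id}. Hence, for reachable $\Sigma$, the morphism is
injective and the first inequality is an equality. For observable $\Sigma$
the second is an equality by definition.

\smallskip
\noindent\emph{(iii)} We have just shown that (d) implies (a). Since
\eqref{eq:dim} holds for the realizations of every shift, (a) implies (b).
Trivially (b) implies (c), and (c) implies (d) by Corollary~\ref{cor:min}.

\smallskip
\noindent\emph{(ii)} Choose a transcendence basis
$\varphi=(\varphi_1,\dots,\varphi_d)$ in $\Aobs(p)$. Let $g$ range over the
finitely many maps $p_j$ and $D_\alpha\varphi_i$. For each $g$ choose a
non-zero polynomial $Q_g\in\real[Z_1,\dots,Z_d,T]$, of least degree in $T$,
with $Q_g(\varphi,g)=0$. This degree is positive, because $\varphi$ is
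algebraically independent. By its minimality, the response map
$(\partial_TQ_g)(\varphi,g)$ is non-zero.

Corollary~\ref{cor:id}(b) gives $u\in\W$ with $T_u<\epsilon$ at which none
of these response maps vanishes. Applying the implicit function theorem to
$Q_g$ at $(\varphi(u),g(u))$, we obtain Nash functions $G_g$ near
$\varphi(u)$ such that
\[
g(uv)=G_g(\varphi(uv))\qquad\text{for small }v .
\]
These are the equations \eqref{eq:state} for $p_u$ and $\xi=\varphi_u$. By
Lemma~\ref{lem:state}, $p_u$ has a local realization of dimension $d$. It
is reachable and observable by (iii).

\smallskip
\noindent\emph{(i)} Combine (ii) with \eqref{eq:dim}.

\smallskip
\noindent\emph{(iv)} Both systems are minimal by (iii), so
Corollary~\ref{cor:min} applies to them. Let $z$ be a chart at $x_0^2$ with
components in $\Aobs(\Sigma_2)$. These components are polynomials in the
iterated Lie derivatives of $h^2$. Let $\tilde z$ consist of the same
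polynomials in the corresponding Lie derivatives of $h^1$. By
\eqref{eq:chain}, for small $v$ both $z(x_{\Sigma_2}(v))$ and
$\tilde z(x_{\Sigma_1}(v))$ are the values of these polynomials at the
numbers $D_wp_j(v)$. Therefore $\phi=z^{-1}\circ\tilde z$ is a Nash map
near $x_0^1$, and
\begin{equation}\label{eq:iso}
\phi(x_{\Sigma_1}(v))=x_{\Sigma_2}(v)\qquad\text{for small }v .
\end{equation}
In particular $\phi(x_0^1)=x_0^2$. Exchanging the two systems gives a Nash
map $\psi$ near $x_0^2$ with $\psi(x_{\Sigma_2}(v))=x_{\Sigma_1}(v)$ for
small $v$. The Nash germs
\[
\psi\circ\phi-\mathrm{id},\qquad
\phi'f^1_\alpha-f^2_\alpha\circ\phi,\qquad
h^1-h^2\circ\phi
\]
all vanish at $x_{\Sigma_1}(v)$ for small $v$. For the first this is
immediate, for the second apply $D_\alpha$ to \eqref{eq:iso}, and for the
third use that both systems realize $p$. Since $I_{\Sigma_1}=0$, all three
germs are zero.

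The first identity shows that $\phi'(x_0^1)$, a $d\times d$ matrix, is
invertible. Hence $\phi$ restricts to a Nash diffeomorphism from a small
ball $V_1\subseteq X_1$ around $x_0^1$ onto a connected open semi-algebraic
set $V_2\subseteq X_2$. By the other two identities it is an isomorphism of
the restricted systems. These still realize $p$ locally, because their
trajectories are trajectories of $\Sigma_1$ and $\Sigma_2$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Conclusions}

For finitely many input values, the local realization theorem for Nash
systems follows from analytic continuation along inputs, the inverse and
implicit function theorems, and Lemma~\ref{lem:key}. A shift enters only in
the construction of a first realization. Any given local realization can be
reduced to a minimal one of the same response map, and the minimal one is
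unique up to Nash isomorphism near its initial state. The questions on
global realizations raised in \cite{np} are not addressed here.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

The following standard facts on Nash functions were used; see
\cite[Chapters 2 and 8]{bcr}.

\smallskip
\noindent\emph{Algebraic properties.} Sums, products, compositions and
partial derivatives of Nash functions are Nash. If $X\subseteq\real^n$ is
non-empty, connected, open and semi-algebraic, then $\Na(X)$ is an integral
domain which is algebraic over $\real[x_1,\dots,x_n]$. Thus
$\trdeg\Na(X)=n$.

\smallskip
\noindent\emph{Inverse function theorem} \cite[Section 2.9]{bcr}. Let
$\phi$ be a Nash map to $\real^n$, defined near $a\in\real^n$, with
$\phi'(a)$ invertible. Then $\phi$ maps each sufficiently small open ball
around $a$ bijectively onto an open semi-algebraic set, and the inverse is
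Nash.

\smallskip
\noindent\emph{Implicit function theorem} \cite[Corollary 2.9.8]{bcr}. Let
$Q(z,t)$ be a Nash function near $(a,b)\in\real^k\times\real$ with
$Q(a,b)=0$ and $\partial_tQ(a,b)\neq0$. Then there is a Nash function $G$
near $a$ such that, near $(a,b)$, the equation $Q(z,t)=0$ is equivalent to
$t=G(z)$.

\begin{thebibliography}{99}

\bibitem{bartosiewicz}
Z.~Bartosiewicz, ``Minimal polynomial realizations,'' \emph{Math. Control
Signals Systems}, vol.~1, pp.~227--237, 1988.

\bibitem{beauchard}
K.~Beauchard, J.~Le~Borgne, and F.~Marbach, ``Convergent realizations of
Lie subalgebras,'' arXiv:2607.06490, 2026.

\bibitem{bcr}
J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real Algebraic Geometry}.
Springer, 1998.

\bibitem{fliess}
M.~Fliess, ``R\'ealisation locale des syst\`emes non lin\'eaires,
alg\`ebres de Lie filtr\'ees transitives et s\'eries g\'en\'eratrices non
commutatives,'' \emph{Invent. Math.}, vol.~71, 1983.

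\bibitem{hermann}
R.~Hermann and A.~J.~Krener, ``Nonlinear controllability and
observability,'' \emph{IEEE Trans. Automat. Control}, vol.~22,
pp.~728--740, 1977.

\bibitem{isidori}
A.~Isidori, \emph{Nonlinear Control Systems}, 3rd~ed. Springer, 1995.

\bibitem{jakubczyk}
B.~Jakubczyk, ``Existence and uniqueness of realizations of nonlinear
systems,'' \emph{SIAM J. Control Optim.}, vol.~18, pp.~455--471, 1980.

\bibitem{np}
J.~N\v{e}mcov\'a and M.~Petreczky, ``Local Nash realizations,''
arXiv:1305.0441, 2013.

\bibitem{nps}
J.~N\v{e}mcov\'a, M.~Petreczky, and J.~H.~van~Schuppen, ``Realization
theory of Nash systems,'' \emph{SIAM J. Control Optim.}, vol.~51, 2013.

\bibitem{rational}
J.~N\v{e}mcov\'a and J.~H.~van~Schuppen, ``Realization theory for rational
systems: Minimal rational realizations,'' \emph{Acta Appl. Math.},
vol.~110, pp.~605--626, 2010.

\bibitem{pavlov}
D.~Pavlov and G.~Pogudin, ``On realizing differential-algebraic equations
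by rational dynamical systems,'' in \emph{Proc. ISSAC}, 2022;
arXiv:2203.03555.

\bibitem{seidenberg}
A.~Seidenberg, ``Differential ideals in rings of finitely generated type,''
\emph{Amer. J. Math.}, vol.~89, pp.~22--42, 1967.

\bibitem{sontag}
E.~D.~Sontag, \emph{Polynomial Response Maps}. Springer, 1979.

\bibitem{sussmann}
H.~J.~Sussmann, ``Existence and uniqueness of minimal realizations of
nonlinear systems,'' \emph{Math. Systems Theory}, vol.~10, pp.~263--284,
1977.

\bibitem{voit}
E.~O.~Voit, \emph{Computational Analysis of Biochemical Systems}. Cambridge
University Press, 2000.

\bibitem{wang}
Y.~Wang and E.~D.~Sontag, ``Algebraic differential equations and rational
control systems,'' \emph{SIAM J. Control Optim.}, vol.~30, pp.~1126--1149,
1992.

\end{thebibliography}

\end{document}
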